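# Sharp error bounds for Golub–Kahan approximations of the posterior in large Bayesian linear inverse problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized Golub–Kahan iteration for a Bayesian linear inverse problem produces, as a by-product, a Gaussian approximation of the posterior. Saibaba, Chung and Petroske bounded its Kullback–Leibler error from above. In this work, we determine the size of that error. From the same quantities, we obtain upper and lower bounds whose ratio tends to one as the error tends to zero, and we show that the guaranteed ratio is optimal. Then, for algebraically decaying, polynomially separated eigenvalues and typical data, we find the convergence rate and its leading constant, uniformly in the dimension and the noise level. After $k$ steps, with $k$ large but well below the rank, the error is at most six times that of the best rank-$k$ update of the prior. The constant six cannot be lowered.

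## 1 Introduction

A reconstruction from indirect measurements is most useful when it comes with a measure of its uncertainty. The Bayesian posterior provides one, but in large problems it must be approximated. One then needs to know how accurate the current approximation is, and how many iterations a prescribed accuracy will cost.

We study the model
$$\mathbf d=A\mathbf s+\boldsymbol\delta,\qquad \boldsymbol\delta\sim\mathcal N(0,R),\qquad \mathbf s\sim\mathcal N(\boldsymbol\mu,\lambda^{-2}Q),$$
where $A\in\mathbb R^{m\times n}$, $\lambda>0$, the matrices $R,Q$ are positive definite, and $\mathbf s,\boldsymbol\delta$ are independent. With $H=A^\top R^{-1}A$ and $\mathbf b=\mathbf d-A\boldsymbol\mu$, the posterior is $\rho_{\rm post}=\mathcal N(\mathbf s_{\rm post},\Gamma_{\rm post})$, where
$$\Gamma_{\rm post}=(\lambda^2Q^{-1}+H)^{-1},\qquad \mathbf s_{\rm post}=\boldsymbol\mu+\Gamma_{\rm post}A^\top R^{-1}\mathbf b .$$

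Saibaba, Chung and Petroske [13] build an approximation $\widehat\rho_{\rm post}$ from $k$ steps of the generalized Golub–Kahan (gen-GK) bidiagonalization. Their main accuracy result [13, Theorem 3.3] bounds the Kullback–Leibler (KL) divergence:
$$D_k\equiv D_{\rm KL}(\widehat\rho_{\rm post}\|\rho_{\rm post})\le\frac1{2\lambda^2}\left[\theta_k+\frac{\omega_k^2}{\lambda^2+\omega_k}\cdot\frac{\alpha_1^2\beta_1^2}{\lambda^2}\right].\tag{1}$$
Here $\theta_k$ and $\omega_k$ are the trace and the Frobenius norm of the error in the prior-preconditioned Hessian, and $\alpha_1,\beta_1$ are the first gen-GK coefficients.

The arXiv version of [13] prints the last factor as $\alpha_1^2\beta_1^2$. We have restored a factor $\lambda^{-2}$, because replacing $(Q,\lambda^2)$ by $(cQ,c\lambda^2)$ changes neither distribution but multiplies the printed second term by $c$. For $\lambda\ge1$, (1) is the stronger of the two forms.

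The bound (1) is linear in the Hessian error, and its second term does not reflect the convergence of the mean. It comes with neither a positive lower bound nor a rate. Bounding $\omega_k$ in terms of eigenvalues is posed as an open question in [13].

**Overview of main contributions.**

- We give two-sided bounds on $D_k$ that need no new assumptions and no extra matrix-vector products (Theorem 3.1). The upper bound never exceeds (1), and it overestimates $D_k$ by a factor of at most $1+2\sqrt{D_k}+2D_k$.
- We show that the lower bound, and the guaranteed ratio between the two bounds, are the best possible from this information (Proposition 3.2).
- For separated eigenvalues decaying like $j^{-a}$ with $a>1$, we find the leading terms of $D_k$, $\theta_k$ and $\omega_k$ (Theorem 4.2). The sharp asymptotic loss against the best rank-$k$ update is an explicit constant, which increases from $3/2$ to $6$ with $a$.

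The closest later work is that of Li [10], who obtains the same bidiagonal coefficients from an iteration in data space and bounds the resulting Förstner distance and KL divergence. Optimal low-rank updates are characterized in [4, 15], but they require exact eigenvectors. Eigenvalue-based estimates for Golub–Kahan approximations appear in [7, 14]. Those of Jia [7] concern the spectral norm and contain an interpolation factor that grows exponentially in $k$ for a fixed algebraic decay rate. Meyer, Musco and Musco [11] prove near-optimality of single-vector Krylov methods when the number of steps exceeds the target rank by logarithmic factors. Stankewitz and Szabó [16] prove contraction rates for Lanczos posteriors in Gaussian process regression. In contrast, we compare $k$ steps with rank $k$ and identify the constant.

Several of our tools are classical. Bounding a determinant from two moments goes back to Bai and Golub [1], and our upper bound for the error in the mean is a quadrature bound of the kind developed in [6]. Section 4 draws on the potential theory of discrete orthogonal polynomials due to Rakhmanov [12], which Kuijlaars [8] and Beckermann and Kuijlaars [2] applied to Krylov methods. Averages of arcsine laws as limit distributions come from [3, 9]. The Krylov results in [2, 8] treat $k$ proportional to the dimension. Here $k$ is much smaller, the limiting eigenvalue distribution has infinite mass, and we need error rates uniform in $\lambda$, so we give a direct proof.

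Section 2 recalls the approximation. Section 3 presents the computable bounds, Section 4 the convergence rate, and Section 5 our conclusions. Proofs are collected in Appendix A.

## 2 Background

We first describe the approximate posterior and then the benchmark against which it is measured. Exact arithmetic is assumed throughout.

### 2.1 The gen-GK approximation

Starting from $\beta_1\mathbf u_1=\mathbf b$, the gen-GK process [5] generates $U_{k+1}=[\mathbf u_1,\dots,\mathbf u_{k+1}]$ and $V_k=[\mathbf v_1,\dots,\mathbf v_k]$ such that
$$AQV_k=U_{k+1}B_k,\qquad A^\top R^{-1}U_{k+1}=V_kB_k^\top+\alpha_{k+1}\mathbf v_{k+1}\mathbf e_{k+1}^\top .\tag{2}$$
The $\mathbf u_i$ are $R^{-1}$-orthonormal and the $\mathbf v_i$ are $Q$-orthonormal. The $(k+1)\times k$ bidiagonal matrix $B_k$ has diagonal $\alpha_1,\dots,\alpha_k$ and subdiagonal $\beta_2,\dots,\beta_{k+1}$. We consider steps before breakdown, so that $\alpha_i,\beta_i>0$ for $i\le k+1$.

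Let $T_k=B_k^\top B_k$, $\widehat H=V_kT_kV_k^\top$ and $\mathbf z_k=\alpha_1\beta_1(T_k+\lambda^2I)^{-1}\mathbf e_1$. The approximation of [13] is
$$\widehat\rho_{\rm post}=\mathcal N\big(\mathbf s_k,(\lambda^2Q^{-1}+\widehat H)^{-1}\big),\qquad \mathbf s_k=\boldsymbol\mu+QV_k\mathbf z_k .$$
With $H_Q=Q^{1/2}HQ^{1/2}$ and $\widehat H_Q=Q^{1/2}\widehat HQ^{1/2}$, the quantities in (1) are
$$\theta_k=\operatorname{tr}(H_Q-\widehat H_Q),\qquad \omega_k=\|H_Q-\widehat H_Q\|_F .$$
Given their initial values, both can be updated by scalar recurrences [13].

For the analysis, we put
$$M=\lambda^{-2}H_Q,\qquad \widehat{\mathbf v}_i=Q^{1/2}\mathbf v_i,\qquad \mathbf g=\lambda^{-1}Q^{1/2}A^\top R^{-1}\mathbf b=\lambda^{-1}\alpha_1\beta_1\widehat{\mathbf v}_1 .$$
By (2), the $\widehat{\mathbf v}_i$ are the Lanczos vectors of $M$ started from $\mathbf g$. Let $P$ be the orthogonal projector onto the span of the first $k$ of them. Let $N_k$ be the compression of $M$ to the orthogonal complement, written in an orthonormal basis that begins with $\widehat{\mathbf v}_{k+1}$.

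### 2.2 The best low-rank update

Let $h_1\ge\dots\ge h_p>0$ be the nonzero eigenvalues of $M$, and define
$$f(x)=x-\log(1+x)=\int_0^1\frac{ux^2}{1+ux}\,du,\qquad x\ge0.\tag{3}$$
Consider all Gaussians with arbitrary mean and positive definite covariance $\lambda^{-2}Q-ZZ^\top$, where $\operatorname{rank}Z\le k$. This class contains $\widehat\rho_{\rm post}$. By [15, Theorem 2.3] (see also [4]), the minimum of $D_{\rm KL}(\,\cdot\,\|\rho_{\rm post})$ over the class is
$$D_k^{\rm opt}=\frac12\sum_{j>k}f(h_j).$$

The function $f$ is convex and increasing. By (3), $f(x)/x$ is increasing and concave, $f(x)/x^2$ is decreasing, and for $s>0$,
$$\frac{x^2}{2(1+x)}\le f(x)\le\min\Big\{x,\frac{x^2}2\Big\},\qquad \min\{s,s^2\}f(x)\le f(sx)\le\max\{s,s^2\}f(x).\tag{4}$$

## 3 Monitoring the accuracy of the approximate posterior

The results of this section hold for every problem and every data vector.

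### 3.1 Two-sided bounds

Define the dimensionless quantities
$$t_k=\frac{\theta_k}{\lambda^2},\qquad \eta_k=\frac{\alpha_{k+1}^2}{\lambda^2},\qquad \nu_k=\frac{\alpha_{k+1}\beta_{k+1}}{\lambda^2},\qquad \phi_k=\Big(\frac{\omega_k^2}{\lambda^4}-2\nu_k^2\Big)^{1/2},$$
$$\zeta_k=\nu_k^2\,\mathbf e_k^\top(I+\lambda^{-2}T_k)^{-1}\mathbf e_k,\qquad r_k=\lambda\nu_k|\mathbf e_k^\top\mathbf z_k| .$$
Lemma A.1 shows that $0\le\zeta_k\le\eta_k\le\phi_k\le t_k$. The number $r_k$ is the residual norm of the current mean in the prior-preconditioned normal equations. For $x\ge\eta_k$, let
$$\psi_k(x)=\log\frac{1+x}{1+x-\zeta_k}+\frac{r_k^2}{1+x-\zeta_k},$$
and set
$$\underline D_k=\frac12\big[f(\phi_k)+\psi_k(\phi_k)\big],\qquad \overline D_k=\frac12\Big[\frac{t_k^2}{\phi_k^2}\,f\Big(\frac{\phi_k^2}{t_k}\Big)+\psi_k(\eta_k)\Big].$$
Given $\theta_k$ and $\omega_k$, both cost $O(k)$ operations.

**Theorem 3.1.** *The following hold after $k$ gen-GK steps.*

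*(a) The divergence satisfies*
$$\underline D_k\le D_k\le\overline D_k\le\frac{\omega_k^2}{4\lambda^4}+\frac{r_k^2}2 .$$

*(b) We have $\overline D_k\le(1+\phi_k)\underline D_k$ and $\overline D_k\le(1+\|N_k\|_2)D_k$, where*
$$\|N_k\|_2\le\phi_k\le2\sqrt{D_k}+2D_k .$$

*(c) The bound $\overline D_k$ is at most the right-hand side of (1).*

*Proof.* See Appendix A.2.

The last bound in (a) is quadratic in the Hessian error and does not involve $\theta_k$. It also uses the current residual where (1) uses the initial one. By (b), all three bounds in (a) are asymptotically exact as $D_k\to0$, uniformly over all problems. (For the last one, use also $\nu_k^2\le(1+\lambda^{-2}\|T_k\|_2)\zeta_k$, which gives agreement only up to that factor; the uniform statement concerns $\underline D_k$ and $\overline D_k$.) For example, whenever $D_k\le10^{-2}$, the bound $\overline D_k$ is within $22\%$ of the truth.

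### 3.2 Optimality of the bounds

We call $(\lambda,\beta_1,B_k,\alpha_{k+1},\theta_k,\omega_k)$ the *record* at step $k$. Both (1) and Theorem 3.1(a) use only the record.

**Proposition 3.2.** *(a) For every record, $\underline D_k$ is the infimum of $D_k$ over all problems, of any dimension, that produce it.*

*(b) Let $k\ge1$, $\phi>0$ and $\varepsilon>0$. There are two problems with the same record and with $\phi_k=\phi$ whose divergences have ratio greater than $1+\phi-\varepsilon$. The larger divergence equals $\overline D_k$.*

*Proof.* See Appendix A.2.

Thus no pair of bounds computed from the record can replace $1+\phi_k$ in Theorem 3.1(b) by a smaller function of $\phi_k$.

## 4 Convergence in terms of the eigenvalues

We now predict $D_k$ before the iteration is run.

### 4.1 Assumptions

Let $\mathbf y_1,\dots,\mathbf y_p$ be orthonormal eigenvectors of $M$ for $h_1,\dots,h_p$, and put $h_{p+1}=0$. Since $\mathbf g$ lies in the range of $M$, we can write
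$$\mathbf g=\sum_{j=1}^p\sqrt{h_j(1+h_j)}\,\xi_j\,\mathbf y_j .$$

**Assumption 4.1.** *For some $a>1$, $K\ge2$ and $h>0$, and all $1\le j\le p$:*

- *(H1) $\ |j^ah_j/h-1|\le Kj^{-1/K}$;*
- *(H2) $\ h_j-h_{j+1}\ge hK^{-1}j^{-K}$;*
- *(H3) $\ |\xi_j|\ge K^{-1}j^{-K}$ and $\sum_{i\le j}\xi_i^2\le Kj$.*

The scale $h$ is a signal-to-noise ratio and is unrestricted. All three conditions weaken as $K$ grows.

Some separation condition such as (H2) is necessary. If $h_i=h_{i+1}$, one eigenvector for $h_i$ is orthogonal to every Krylov space, and Lemma A.1 gives $D_k\ge f(h_i)/2$ for all $k$.

Condition (H3) is typical. For data drawn from the model, $\mathbf g\sim\mathcal N(0,M+M^2)$, so the $\xi_j$ are independent standard normal variables. By a union bound, the first part of (H3) fails with probability at most $2/K$. By the maximal inequality for averages, the second fails with probability at most $1/K$. Changing $\lambda$ by a bounded factor changes each $\xi_j$ by a bounded factor, so $\lambda$ may also be estimated from the data.

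### 4.2 Accuracy relative to the best update

Let $X=\sin^2\vartheta$ with $\vartheta$ uniform on $(0,\pi/2)$. This is the arcsine law on $[0,1]$, for which $\mathbb EX=1/2$, $\mathbb EX^2=3/8$ and $\mathbb E\log X=-\log4$. Define
$$\gamma=\big(\mathbb EX^{1/a}\big)^{-a}.$$
By monotonicity of power means, $\gamma$ increases strictly from $2$ to $4$ as $a$ goes from $1$ to $\infty$.

**Theorem 4.2.** *There are positive constants $c,C,k_0$, depending only on $a$ and $K$, with the following property. Suppose that Assumption 4.1 holds, $k\ge k_0$ and $k^{1+1/K}\le p$. Then gen-GK does not break down in the first $k$ steps, and*
$$D_k=\frac{1+\varepsilon_1}2\int_k^\infty\mathbb E f(\gamma hu^{-a}X)\,du,\tag{5}$$
$$\theta_k=(1+\varepsilon_2)\frac{\gamma\,\lambda^2h}{2(a-1)}\,k^{1-a},\qquad \omega_k^2=(1+\varepsilon_3)\frac{3\gamma^2\lambda^4h^2}{8(2a-1)}\,k^{1-2a},\tag{6}$$
*where $|\varepsilon_i|\le Ck^{-c}$. Moreover, $\overline D_k\le(1+9hk^{-a})D_k$, and*
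$$\frac\gamma2-Ck^{-c}\le\frac{D_k}{D_k^{\rm opt}}\le\frac{3\gamma^2}8+Ck^{-c}<6 .\tag{7}$$
*Both constants in (7) are sharp. As $k\to\infty$, the ratio tends to $3\gamma^2/8$ if $hk^{-a}\to0$, and to $\gamma/2$ if $hk^{-a}\to\infty$.*

*Proof.* See Appendix A.4.

### 4.3 Discussion

The table lists some values of the constants. Its last column shows that no number below $6$ works in (7) for all $a$.

| $a$ | $\to1$ | $2$ | $3$ | $4$ | $\to\infty$ |
|---|---|---|---|---|---|
| $\gamma/2$ | $1$ | $\pi^2/8\approx1.23$ | $1.38$ | $1.48$ | $2$ |
| $3\gamma^2/8$ | $1.5$ | $3\pi^4/128\approx2.28$ | $2.85$ | $3.27$ | $6$ |

When $hk^{-a}\to0$, the theorem gives
$$D_k\sim\overline D_k\sim\frac{3\gamma^2}{32(2a-1)}\,h^2k^{1-2a}.$$
By (6), the first term of (1) alone has order $hk^{1-a}$. Hence (1) overestimates the error by a factor of order at least $k^a/h$.

This affects the stopping rule. For fixed $h$ and sufficiently large $p$, the test $\overline D_k\le\epsilon$ is met after order $\epsilon^{-1/(2a-1)}$ steps. The same test based on (1) needs at least order $\epsilon^{-1/(a-1)}$ steps. For $a=2$, these orders are $\epsilon^{-1/3}$ and $\epsilon^{-1}$.

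## 5 Conclusions

We have replaced the KL bound of [13] by an enclosure $[\underline D_k,\overline D_k]$ that uses the same information and becomes exact as the error vanishes. For separated, algebraically decaying spectra, we have also found the rate and its constant, which answers the question of [13] about $\omega_k$ for this class. In that setting, reusing the Krylov space of the mean loses at most a factor of six against the exact leading eigenvectors.

Some questions remain. Like (1), the enclosure requires $\operatorname{tr}H_Q$ and $\|H_Q\|_F$, which in matrix-free computations must be estimated. We have not optimized $c$ or $k_0$, and we have not treated rounding errors. Repeated eigenvalues call for a block method, for which the analogue of (7) would be of interest.

## A Proofs

### A.1 Derivation of an exact expression for the divergence

In this subsection and the next, we drop the subscript $k$ from $N_k$ and from the quantities of Section 3.1.

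**Lemma A.1.** *We have $\operatorname{tr}N=t$, $\|N\|_F=\phi$, $N\succeq\eta\,\mathbf e_1\mathbf e_1^\top$ and $0\le\zeta\le\min\{\eta,\nu^2\}$. Define $\chi$ by $(1+\chi)^{-1}=\mathbf e_1^\top(I+N)^{-1}\mathbf e_1$. Then $\eta\le\chi\le\|N\|_2$, and*
$$\log\frac{\det(I+M)}{\det(I+\lambda^{-2}T_k)}=\log\det(I+N)-\log\frac{1+\chi}{1+\chi-\zeta},\tag{8}$$
$$\mathcal E\equiv\|\mathbf s_{\rm post}-\mathbf s_k\|^2_{\Gamma_{\rm post}^{-1}}=\frac{r^2}{1+\chi-\zeta},\qquad 2D_k=\operatorname{tr}f(N)+\psi(\chi).\tag{9}$$
*The last logarithm in (8) lies in $[0,\zeta]$.*

*Proof.* By (2), in the basis of Section 2.1,
$$M=\begin{bmatrix}\lambda^{-2}T_k&\nu\,\mathbf e_k\mathbf e_1^\top\\ \nu\,\mathbf e_1\mathbf e_k^\top&N\end{bmatrix},\qquad \lambda^{-2}\widehat H_Q=PMP .$$
This gives the trace and the Frobenius norm of $N$.

Write $M=G^\top G$ with $G=\lambda^{-1}R^{-1/2}AQ^{1/2}$. The matrix $\widehat U=R^{-1/2}U_{k+1}$ has orthonormal columns, so $M\succeq G^\top\widehat U\widehat U^\top G$. By (2),
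$$(I-P)G^\top\widehat U=\lambda^{-1}\alpha_{k+1}\widehat{\mathbf v}_{k+1}\mathbf e_{k+1}^\top .$$
Hence $\eta\,\mathbf e_1\mathbf e_1^\top\preceq N\preceq\|N\|_2I$, and inversion gives the bounds on $\chi$. The last row of $B_k$ shows that $T_k\succeq\beta_{k+1}^2\mathbf e_k\mathbf e_k^\top$. Therefore
$$\zeta\le\frac{\nu^2}{1+\beta_{k+1}^2/\lambda^2}\le\min\{\eta,\nu^2\}.$$
In particular $1+\chi-\zeta\ge1$, which proves the last assertion of the lemma.

The Schur complement of the leading block of $I+M$ is $S=I+N-\zeta\mathbf e_1\mathbf e_1^\top$. The rank-one update formulas give
$$\det S=\det(I+N)\frac{1+\chi-\zeta}{1+\chi},\qquad \mathbf e_1^\top S^{-1}\mathbf e_1=\frac1{1+\chi-\zeta}.$$
The first identity proves (8).

The map $\mathbf s\mapsto\lambda Q^{-1/2}(\mathbf s-\boldsymbol\mu)$ preserves the KL divergence. It sends the exact and approximate posteriors to $\mathcal N(\mathbf m,(I+M)^{-1})$ and $\mathcal N(\mathbf m_k,(I+PMP)^{-1})$, where $\mathbf m=(I+M)^{-1}\mathbf g$ and $\mathbf m_k=\lambda Q^{1/2}V_k\mathbf z_k$. The block form gives $\mathbf g-(I+M)\mathbf m_k=\pm r\,\widehat{\mathbf v}_{k+1}$. Thus $\mathcal E=r^2\mathbf e_1^\top S^{-1}\mathbf e_1$.

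Finally, the formula for the divergence of two Gaussians reads
$$2D_k=\operatorname{tr}\big[(I+M)(I+PMP)^{-1}\big]-n-\log\frac{\det(I+M)}{\det(I+PMP)}+\mathcal E .$$
The block form shows that the trace equals $n+\operatorname{tr}N$. Substituting (8) completes the proof. ∎

### A.2 Proofs for Section 3

*Proof of Theorem 3.1.* (a) The eigenvalues $n_i$ of $N$ lie in $[0,\phi]$ and satisfy $\sum n_i=t$ and $\sum n_i^2=\phi^2$. We have
$$f(\phi)\le\operatorname{tr}f(N)\le\frac{t^2}{\phi^2}f\Big(\frac{\phi^2}t\Big)\le\frac{\phi^2}2 .\tag{10}$$
The first inequality holds because $f(x)/x^2$ decreases. The second is Jensen's inequality for the concave function $f(x)/x$ with weights $n_i/t$. The third follows from (4).

Next, write
$$\psi(x)=\int_0^\zeta\frac{du}{1+x-u}+\frac{r^2}{1+x-\zeta}.$$
For $x\ge\eta$, each denominator increases with $x$ and lies in $[1,1+x]$. Hence
$$\psi\text{ decreases},\qquad \psi(\eta)\le\zeta+r^2\le(1+x)\psi(x).\tag{11}$$
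Now combine (9)–(11) with $\eta\le\chi\le\phi$, $\zeta\le\nu^2$ and $\phi^2+2\nu^2=\omega_k^2/\lambda^4$.

(b) By (4), $\phi^2/2\le(1+\phi)f(\phi)$ and $\phi^2/2\le(1+\|N\|_2)\operatorname{tr}f(N)$. Together with (10), and with (11) at $x=\phi$ and $x=\chi$, these give the two ratio bounds. For $y=2\sqrt{D_k}$, the inequality $1+y+y^2/2\le e^y$ gives
$$f(y+y^2/2)\ge y^2/2=2D_k\ge f(\phi).$$
Thus $\phi\le y+y^2/2$.

(c) Since $t\ge\phi$, Bernoulli's inequality gives $(1+\phi^2/t)^{t^2/\phi^2}\ge1+t$. The third expression in (10) is therefore at most $t-\log(1+t)$. Also $\psi(\eta)\le\log(1+\eta)+r^2$ and $\eta\le t$, so $2\overline D_k\le t+r^2$.

By the Cauchy–Schwarz inequality,
$$r^2=\|\mathbf g\|_2^2\,\nu^2\big(\mathbf e_k^\top(I+\lambda^{-2}T_k)^{-1}\mathbf e_1\big)^2\le\|\mathbf g\|_2^2\,\zeta .$$
Put $w=\omega_k/\lambda^2$. Then $w^2=\phi^2+2\nu^2\ge\zeta^2+2\zeta$, so
$$\zeta\le\sqrt{1+w^2}-1\le\frac{w^2}{1+w}.$$
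Since $\|\mathbf g\|_2^2=\alpha_1^2\beta_1^2/\lambda^2$, this proves (c). ∎

*Proof of Proposition 3.2.* Fix $\lambda,\beta_1,B_k,\alpha_{k+1}$. Every matrix $N\succeq\eta\,\mathbf e_1\mathbf e_1^\top$, of any size, occurs with these coefficients. Indeed, take $Q=I$, $R=I$, $\mathbf b=\beta_1\mathbf e_1$ and
$$A=\begin{bmatrix}B_k&\alpha_{k+1}\mathbf e_{k+1}\mathbf e_1^\top\\0&\lambda(N-\eta\,\mathbf e_1\mathbf e_1^\top)^{1/2}\end{bmatrix}.$$
Then (2) holds with coordinate vectors for the $\mathbf u_i$ and $\mathbf v_i$.

(a) If $t=\phi$, the $1\times1$ matrix $N=\phi$ attains $\underline D_k$. If $t>\phi$, any $N$ that produces the record has rank at least two, so $\phi>\|N\|_2\ge\eta$. For large $l$, the equation $y^2+(t-y)^2/l=\phi^2$ then has a root $y\in(\eta,\phi)$, and $y\to\phi$ as $l\to\infty$. The matrix $N=\operatorname{diag}(y,\frac{t-y}lI_l)$ produces the given record. It has $\chi=y$ and $\operatorname{tr}f(N)\to f(\phi)$, so $D_k\to\underline D_k$ by (9).

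(b) Choose $\alpha_{k+1}$ so that $\eta=\phi/\sqrt l$, and let $N=\eta I_l$. By (9), $D_k=\overline D_k$. The corner entry of the inverse of an unreduced tridiagonal matrix is nonzero. Hence $r\to\infty$ as $\beta_1\to\infty$, while $t,\phi,\eta,\zeta$ stay fixed. In this limit,
$$\frac{\overline D_k}{\underline D_k}\to\frac{1+\phi-\zeta}{1+\eta-\zeta}\ge\frac{1+\phi}{1+\eta}.$$
Take $l$ and then $\beta_1$ large, and obtain the second problem from (a). ∎

### A.3 Lemmas on the spectrum left by the iteration

We assume the hypotheses of Theorem 4.2. The plan is to construct a polynomial that nearly solves the extremal problem defining the Lanczos polynomial. Comparing the two determines the distribution of the Ritz values, and (8) then gives the spectrum of $N_k$.

All constants depend only on $a$ and $K$, and $k$ is sufficiently large in terms of them. The constants $C>0$ and $c\in(0,1)$ may change between occurrences. We write $E_k$ for any factor $\exp(Ck^{1-c})$; such a factor absorbs fixed powers of $k$.

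**Scaling.** Put $\bar h=hk^{-a}$ and
$$\widetilde M=M/\bar h,\qquad \widetilde N=N_k/\bar h,\qquad \widetilde T=T_k/(\lambda^2\bar h),\qquad x_j=h_j/\bar h .$$
The ratio $j^ah_j/h$ is bounded below, by (H1) for large $j$ and by (H2) for the remaining $j$. Hence
$$x_j=(k/j)^a\exp\big(O(j^{-1/K})\big).\tag{12}$$
Let $\Delta=k^{-K-1}$. By (H2), each $x_j$ with $j\le k^{1+1/K}$ is at distance at least $\Delta$ from zero and from every other $x_i$.

Summing the second part of (H3) over dyadic blocks gives
$$\sum_{j>u}h_j\xi_j^2\le Chu^{1-a}\qquad(u\ge1).\tag{13}$$
Thus $\|\mathbf g\|_2^2\le Ch(1+h)$, while $h_j(1+h_j)\ge ch(1+h)j^{-2a}$. The coefficients $w_j=\mathbf y_j^\top\widehat{\mathbf v}_1$ therefore satisfy
$$|w_j|\ge cj^{-a-K}.\tag{14}$$
In particular, $\widehat{\mathbf v}_1$ has nonzero components for $p>k$ distinct eigenvalues, which excludes breakdown.

**Limit measures.** Let $\varrho_u$ be the law of $\gamma u^{-a}X$, and set
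$$\sigma=\int_0^1\varrho_u\,du,\qquad \tau=\int_1^\infty\varrho_u\,du .$$
Then $\sigma$ is a probability measure and $\tau$ is supported on $[0,\gamma]$. The definition of $\gamma$ gives
$$(\sigma+\tau)([x,\infty))=\mathbb E(\gamma X/x)^{1/a}=x^{-1/a}.\tag{15}$$
So $\sigma+\tau$ is the image of Lebesgue measure on $(0,\infty)$ under $u\mapsto u^{-a}$.

The function
$$\Phi(u)=\sigma([u^{-a},\infty))=\mathbb E\min\{1,u(\gamma X)^{1/a}\}$$
is concave, strictly increasing and $1$-Lipschitz, and it equals $u$ for $u\le\gamma^{-1/a}$. Since $\mathbb P(X\le x)\le\sqrt x$, we also have $0<1-\Phi(u)\le u^{-a/2}$.

Let $W(z)=\int\log|z-x|\,d\sigma(x)$. The classical formula for the potential of the arcsine law is
$$\mathbb E\log|x-bX|=\log(b/4)+2\operatorname{arsinh}\sqrt{(x/b-1)_+}\qquad(x\ge0,\ b>0).$$
Integrating it with $b=\gamma u^{-a}$ over $0<u<1$ gives constants $W_0$ and $\kappa>0$ such that
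$$W_0\le W(x)\le W_0+2\sqrt{(x/\gamma-1)_+}\quad(x\ge0),\qquad W(x)\ge W_0+\kappa\quad(x\ge2\gamma).\tag{16}$$

**Lemma A.2.** *There is a set $J$ of $k$ indices, all at most $k^{1+1/K}$, which contains every $j$ with $x_j\ge2\gamma$, and for which $q(z)=\prod_{j\in J}(z-x_j)$ satisfies:*

*(a) $|q(x_i)|\le E_ke^{kW_0}$ for $1\le i\le p$;*

*(b) $|q'(x_j)|\ge E_k^{-1}e^{kW(x_j)}$ for $j\in J$;*

*(c) $k^{-1}\log|q(-y)|=W(-y)+O(k^{-c})$ for $1/k\le y\le k$.*

*Proof.* Let $l=\lfloor k^{1+1/K}\rfloor-k$ and, with $\Phi^{-1}(1)=\infty$, let $J$ consist of
$$j_i=\min\{\lceil k\Phi^{-1}(i/k)\rceil,\ l+i\},\qquad i=1,\dots,k.$$
Both sequences in the minimum increase strictly, the first because $\Phi$ is $1$-Lipschitz. So the $j_i$ increase strictly. Also $j_i=i$ for $i\le\gamma^{-1/a}k$. By (12), every $i\notin J$ therefore has
$$x_i\le\gamma\big(1+O(k^{-1/K})\big)<2\gamma .\tag{17}$$

We next compare $\sigma_k=k^{-1}\sum_{j\in J}\delta_{x_j}$ with $\sigma$. If $j_i$ equals the first entry of the minimum, then $|\Phi(j_i/k)-i/k|\le1/k$. Otherwise
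$$1-O(k^{-c})=\Phi(l/k)\le\Phi(j_i/k)\le i/k\le1 .$$
In both cases $\Phi(j_i/k)=i/k+O(k^{-c})$. Concavity gives $\Phi(u)\le\Phi(su)\le s\Phi(u)$ for $s\ge1$, so (12) implies
$$|\Phi(x_j^{-1/a})-\Phi(j/k)|\le Cj^{-1/K}\min\{1,j/k\}\le Ck^{-1/K}.$$
Thus $\sigma([x_{j_i},\infty))=i/k+O(k^{-c})$, whereas $\sigma_k([x_{j_i},\infty))=i/k$. By monotonicity, the two distribution functions differ by $O(k^{-c})$ everywhere.

Let $Z=k^{2a}$, which exceeds $x_1$. For real $z$ with $|z|\le Z$, put $L_z(x)=\log\max\{|z-x|,\Delta\}$. We claim that, uniformly in $z$,
$$\int L_z\,d\sigma_k=W(z)+O(k^{-c}).\tag{18}$$
The function $L_z(\min\{x,Z\})$ has total variation $O(\log k)$. By integration by parts, its integrals against $\sigma_k$ and $\sigma$ differ by $O(k^{-c}\log k)$. Removing the cutoff $Z$ changes the $\sigma$-integral by $O(Z^{-1/a}\log k)$, by (15). Each $\varrho_u$ with $u\le1$ gives mass $O(\sqrt v)$ to any interval of length $v$. Removing the cutoff $\Delta$ therefore changes the $\sigma$-integral by
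$$\int_0^\Delta\sigma\big((z-v,z+v)\big)\frac{dv}v=O(\sqrt\Delta).$$
This proves (18).

Part (a) is trivial for $i\in J$, and follows from (16)–(18) for $i\notin J$. By separation, $\log|q'(x_j)|=k\int L_{x_j}\,d\sigma_k-\log\Delta$ for $j\in J$, which gives (b). Part (c) is (18) at $z=-y$. ∎

Below we write $s^*=\max\{s,1/s\}$.

**Lemma A.3.** *We have $\|(I-P)\widetilde M\|_2\le9$. For $s>0$ with $s^*\le k$,*
$$\frac1k\log\det(I+s\widetilde T)=\int\log(1+sx)\,d\sigma(x)+O(k^{-c}s^*).\tag{19}$$

*Proof.* Suppose $x_j\ge2\gamma$, and let $\ell_j(z)=q(z)/[q'(x_j)(z-x_j)]$. This polynomial has degree $k-1$ and $\ell_j(x_j)=1$. Lemma A.2, (16) and separation give $|\ell_j(x_i)|\le E_ke^{-\kappa k}$ for $i\ne j$. The vector $\ell_j(\widetilde M)\widehat{\mathbf v}_1/w_j$ lies in the range of $P$. By (14), it is within $E_ke^{-\kappa k}$ of $\mathbf y_j$. Since $2\gamma<8$,
$$\|(I-P)\widetilde M\|_2\le2\gamma+\sum_{x_j\ge2\gamma}x_j\|(I-P)\mathbf y_j\|_2\le9 .$$

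Now let $\pi_k(z)=\det(zI-\widetilde T)$. This is the Lanczos polynomial, which minimizes $\|\pi(\widetilde M)\widehat{\mathbf v}_1\|_2$ over monic $\pi$ of degree $k$ [6]. Comparing it with $q$ gives $|w_j\pi_k(x_j)|\le E_ke^{kW_0}$. Consider
$$F(z)=\frac{\pi_k(z)}{q(z)}=1+\sum_{j\in J}\frac{b_j}{z-x_j},\qquad b_j=\frac{\pi_k(x_j)}{q'(x_j)} .$$
By (14), (16) and Lemma A.2(b), we have $|b_j|\le E_k$ for all $j\in J$, and $|b_j|\le E_ke^{-\kappa k}$ when $x_j\ge2\gamma$.

Let $F_0$ be obtained from $F$ by deleting the terms with $x_j\ge2\gamma$. Its poles lie in $(0,8)$. We can fix $\Omega=Ck^{1-c}\ge1$ so that
$$|F_0|\le e^\Omega\ \text{ on }|z|=9,\qquad |F|\le e^\Omega\ \text{ and }\ |F-F_0|\le e^{-\kappa k/2}\ \text{ on }\operatorname{Re}z\le0 .$$

The function $\log|F_0|$ is subharmonic on $|z|>8$, including infinity, where it vanishes. Its mean over $|z|=9$ is therefore nonnegative. Hence the quarter of this circle centered at $-9$ contains a point $z_0$ with $\log|F_0(z_0)|\ge-3\Omega$. For large $k$, it follows that $\log|F(z_0)|\ge-4\Omega$.

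All zeros and poles of $F$ lie in $[0,\infty)$. So $v=\Omega-\log|F|$ is nonnegative and harmonic on $\operatorname{Re}z<0$, with $v(z_0)\le5\Omega$. Harnack's inequality in the half-plane gives $v(-1)\le C\Omega$ and $v(-1/s)\le s^*v(-1)$. Thus
$$\big|\log|F(-1/s)|\big|\le Ck^{1-c}s^* .$$
Since $\det(I+s\widetilde T)=s^k|q(-1/s)F(-1/s)|$, Lemma A.2(c) yields (19). ∎

**Lemma A.4.** *Let $\Psi_k(s)=k^{-1}\operatorname{tr}f(s\widetilde N)$ and $\Psi(s)=\int f(sx)\,d\tau(x)$. Uniformly for all $s>0$,*
$$\Psi_k(s)=\big(1+O(k^{-c})\big)\Psi(s),\qquad \Psi(s)\ge c\min\{s,s^2\}.$$

*Proof.* The lower bound on $\Psi$ follows from (4). Define
$$\Lambda_k(s)=\frac1k\log\det(I+s\widetilde N),\qquad \Lambda(s)=\int\log(1+sx)\,d\tau(x).$$
By (15), $\Lambda(s)\le\int_0^\infty\log(1+su^{-a})\,du=Cs^{1/a}$.

Let $s^*\le k$. By (12), replacing $x_j$ by $(k/j)^a$ changes $k^{-1}\sum_{j\le p}\log(1+sx_j)$ by at most
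$$\frac Ck\sum_jj^{-1/K}\min\{1,s(k/j)^a\}\le Cs^*k^{-1/K}.$$
The result is a Riemann sum of the decreasing function $\log(1+su^{-a})$. It differs from the integral over $(0,\infty)$ by at most the integrals over $(0,1/k)$ and $(p/k,\infty)$. Since $p/k\ge k^{1/K}$, (15) gives
$$\frac1k\log\det(I+s\widetilde M)=\int\log(1+sx)\,d(\sigma+\tau)(x)+O(k^{-c}s^*).$$

The gen-GK process does not depend on $\lambda$. We may therefore apply (8) with the value of $\lambda$ that turns $M$ into $s\widetilde M$. Its last logarithm is at most $\|s\widetilde N\|_2\le9s$. Subtracting (19), we obtain a number $\varepsilon=Ck^{-c}\in[1/k,1]$ such that
$$|\Lambda_k(s)-\Lambda(s)|\le\varepsilon s^*\qquad(s^*\le k).\tag{20}$$

Let $\bar t_k=k^{-1}\operatorname{tr}\widetilde N$ and $\bar t=\int x\,d\tau$, so that $\Psi_k(s)=s\bar t_k-\Lambda_k(s)$ and $\Psi(s)=s\bar t-\Lambda(s)$. The spectrum of $\widetilde N$ and the support of $\tau$ lie in $[0,9]$. Hence $\bar t_k\le C\Lambda_k(1)\le C$, and both $\Psi_k(s)$ and $\Psi(s)$ are $O(s^2)$. Taking $s=\varepsilon^{1/3}$ in (20) gives $|\bar t_k-\bar t|\le C\varepsilon^{1/3}$. Consequently,
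$$|\Psi_k(s)/\Psi(s)-1|\le C\varepsilon^{1/3}(s^*)^3\qquad(s^*\le k).$$
This proves the lemma for $s^*\le s_1\equiv\varepsilon^{-1/12}$.

For $s<1/s_1$, formula (3) gives $s^{-2}f(sx)=(1+O(1/s_1))\,s_1^2f(x/s_1)$ uniformly on $[0,9]$. The estimate at $1/s_1$ therefore carries over to $s$.

For $s>s_1$, the functions $\Lambda_k(s)/s$ and $\Lambda(s)/s$ decrease, so both are at most $Cs_1^{1/a-1}+\varepsilon$. Hence $\Psi_k(s)/s$ and $\Psi(s)/s$ both equal $\bar t+O(k^{-c})$, and $\bar t>0$. ∎

### A.4 Proofs for Section 4

*Proof of Theorem 4.2.* Breakdown was excluded after (14). By Lemma A.3, $\eta_k\le\|N_k\|_2\le9\bar h$ and $\nu_k\le9\bar h$. The bound on $\overline D_k$ now follows from Theorem 3.1(b). Lemma A.1 gives
$$0\le2D_k-k\Psi_k(\bar h)\le\zeta_k+\mathcal E,\qquad \zeta_k\le81\min\{\bar h,\bar h^2\}.\tag{21}$$

We show that $\mathcal E$ is negligible for every $h$. The vector $\mathbf m_k$ is the Galerkin solution of $(I+M)\mathbf m=\mathbf g$ in the Krylov space. Therefore
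$$\mathcal E\le\sum_jh_j\xi_j^2\,\Pi(h_j)^2$$
for every polynomial $\Pi$ of degree at most $k$ with $\Pi(-1)=1$. Let $l=\lfloor k/2\rfloor$ and choose
$$\Pi(z)=\Big(\frac{h_l-z}{h_l+1}\Big)^l\prod_{j=1}^l\frac{h_j-z}{h_j+1}.$$
Then $\Pi(h_j)=0$ for $j\le l$, and $\Pi(h_j)^2\le\min\{1,h_l\}e^{-lh_j/h_l}$ for $j>l$. For $j\le j_*\equiv k^{1+1/(2a)}$, (12) gives $lh_j/h_l\ge c\sqrt k$. Splitting the sum at $j_*$ and using (13), we find
$$\mathcal E\le C\min\{1,\bar h\}\,h\big(k^{1-a}e^{-c\sqrt k}+j_*^{1-a}\big)\le Ck^{1-c}\min\{\bar h,\bar h^2\}.$$
Together with (21) and Lemma A.4, this gives $2D_k=(1+O(k^{-c}))\,k\Psi(\bar h)$, which is (5) after a change of variable.

Letting $s\to\infty$ and $s\to0$ in Lemma A.4 shows that $k^{-1}\operatorname{tr}\widetilde N$ and $k^{-1}\|\widetilde N\|_F^2$ equal, up to factors $1+O(k^{-c})$,
$$\int x\,d\tau=\frac\gamma{2(a-1)}\qquad\text{and}\qquad\int x^2\,d\tau=\frac{3\gamma^2}{8(2a-1)} .$$
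Since $\theta_k=\lambda^2\bar h\operatorname{tr}\widetilde N$ and $\omega_k^2=\lambda^4\bar h^2(\|\widetilde N\|_F^2+O(1))$, this proves (6).

For (7), we first claim that
$$2D_k^{\rm opt}=\big(1+O(k^{-c})\big)\int_k^\infty f(hu^{-a})\,du .\tag{22}$$
By (4) and (12), replacing $h_j$ by $hj^{-a}$ changes $\sum_{j>k}f(h_j)$ by a factor $1+O(k^{-1/K})$. The resulting sum differs from the integral by at most $f(\bar h)\big(1+Ck(k/p)^{a-1}\big)$. By (4), the integral is at least $kf(\bar h)/(2a-1)$. This proves (22).

Next, for every $y>0$,
$$\frac\gamma2f(y)\le f\Big(\frac{\gamma y}2\Big)\le\mathbb Ef(\gamma yX)\le\frac23f\Big(\frac{3\gamma y}4\Big)\le\frac{3\gamma^2}8f(y).$$
The outer inequalities follow from (4) and $\gamma>2$. The second is Jensen's inequality for $f$. The third is Jensen's inequality for the concave function $f(x)/x$ under the law of $X$ reweighted by $2X$, whose mean is $3/4$. Taking $y=hu^{-a}$ and comparing (5) with (22) gives (7). Its last inequality holds for large $k_0$ because $\gamma<4$.

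Finally, (5) and (22) give
$$\frac{D_k}{D_k^{\rm opt}}=\big(1+O(k^{-c})\big)\frac{\int_1^\infty\mathbb Ef(\gamma\bar hu^{-a}X)\,du}{\int_1^\infty f(\bar hu^{-a})\,du}.$$
By (4) and dominated convergence, the quotient tends to $\gamma^2\mathbb EX^2=3\gamma^2/8$ as $\bar h\to0$, and to $\gamma\,\mathbb EX=\gamma/2$ as $\bar h\to\infty$. ∎

## References

1. Z. Bai and G. H. Golub. Bounds for the trace of the inverse and the determinant of symmetric positive definite matrices. *Ann. Numer. Math.*, 4, 1997.
2. B. Beckermann and A. B. J. Kuijlaars. Superlinear convergence of conjugate gradients. *SIAM J. Numer. Anal.*, 39, 2001.
3. V. S. Buyarov and E. A. Rakhmanov. Families of equilibrium measures in an external field on the real axis. *Sb. Math.*, 190, 1999.
4. G. Carere and H. C. Lie. Optimal low-rank posterior covariance approximation in linear Gaussian inverse problems on Hilbert spaces. arXiv:2411.01112.
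5. J. Chung and A. K. Saibaba. Generalized hybrid iterative methods for large-scale Bayesian inverse problems. *SIAM J. Sci. Comput.*, 39, 2017.
6. G. H. Golub and G. Meurant. *Matrices, Moments and Quadrature with Applications*. Princeton University Press, 2010.
7. Z. Jia. The low rank approximations and Ritz values in LSQR for linear discrete ill-posed problems. arXiv:1811.03454.
8. A. B. J. Kuijlaars. Which eigenvalues are found by the Lanczos method? *SIAM J. Matrix Anal. Appl.*, 22, 2000.
9. A. B. J. Kuijlaars and W. Van Assche. The asymptotic zero distribution of orthogonal polynomials with varying recurrence coefficients. *J. Approx. Theory*, 99, 1999.
10. H. Li. Data-informed posterior approximation for Bayesian linear inverse problems. arXiv:2605.20770.
11. R. A. Meyer, C. Musco, and C. Musco. On the unreasonable effectiveness of single vector Krylov methods for low-rank approximation. In *Proc. SODA*, 2024.
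12. E. A. Rakhmanov. Equilibrium measure and the distribution of zeros of the extremal polynomials of a discrete variable. *Sb. Math.*, 187, 1996.
13. A. K. Saibaba, J. Chung, and K. Petroske. Uncertainty quantification in large Bayesian linear inverse problems using Krylov subspace methods. arXiv:1808.09066.
14. H. D. Simon and H. Zha. Low-rank matrix approximation using the Lanczos bidiagonalization process with applications. *SIAM J. Sci. Comput.*, 21, 2000.
15. A. Spantini, A. Solonen, T. Cui, J. Martin, L. Tenorio, and Y. Marzouk. Optimal low-rank approximations of Bayesian linear inverse problems. *SIAM J. Sci. Comput.*, 37, 2015.
16. B. Stankewitz and B. Szabó. Contraction rates for conjugate gradient and Lanczos approximate posteriors in Gaussian process regression. arXiv:2406.12678.
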